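\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\jr}{\ensuremath{\mathit{JR}}\xspace}
\newcommand{\pjr}{\ensuremath{\mathit{PJR}}\xspace}
\newcommand{\ejr}{\ensuremath{\mathit{EJR}}\xspace}
\newcommand{\ejrp}{\ensuremath{\mathit{EJR}{+}}\xspace}
\newcommand{\pav}{\ensuremath{\mathit{PAV}}\xspace}
\newcommand{\MC}{\mathit{MC}}
\newcommand{\gain}{\mathit{gain}}

\begin{document}

\title{Growing a Committee under Extended\\ Justified Representation with Few Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study approval-based committees that grow one seat at a time and must satisfy extended justified representation (EJR) at every size. Solving each size separately may unseat a quadratic number of members on the way to size $K$, and we show that this happens for Proportional Approval Voting. We give a polynomial-time algorithm that, on every profile, unseats $O(K^{3/2})$ members in total. Its committees satisfy EJR exactly and give every $\ell$-cohesive group average satisfaction above $\ell-1$, which is the optimal guarantee. For any $0<\delta\le 1$, a second algorithm guarantees average satisfaction above $\ell-1-\delta$ and unseats $O(\delta^{-1}K\log K)$ members. If the voters can be covered by $\tau$ candidates, it achieves exact EJR with $O(K(\tau+\log K))$ unseatings. All bounds concern the total over the added seats, not each single step.
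\end{abstract}

\maketitle

\section{Introduction}

In approval-based committee voting, every voter names the candidates she finds acceptable, and $k$ of the candidates are elected (see \citep{LaSk23} for a survey). A standard fairness requirement is \emph{extended justified representation (\ejr)}~\citep{ABC+17}. It says that a group that is entitled to $\ell$ seats and agrees on $\ell$ candidates must have a member who approves $\ell$ winners.

Efficient proportional rules have mainly been built in two ways. Rules such as SeqPhragm\'en and SeqPAV add candidates one by one without looking at $k$. They are \emph{committee monotone}: nobody loses a seat when the committee is enlarged. However, neither of them satisfies \ejr~\citep{ABC+17,BFJL17}. The other way is to fix $k$ and swap candidates in and out. \citet{AzHu17} obtained the first polynomial-time algorithm for \ejr, called MaxSwapPAV, by swaps that raise the score of \emph{Proportional Approval Voting (\pav)}. Such swaps also give every $\ell$-cohesive group average satisfaction above $\ell-1$, and no larger value can be guaranteed for all $k$~\citep{SLES17,AEH+18}. Swaps with a different objective have recently been shown to reach the core~\citep{BGP26}.

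The committees found by swaps for sizes $k$ and $k+1$ need not resemble each other. This matters whenever the size is not settled in advance, as for a council that is enlarged or a shortlist that is extended. Whether \ejr is compatible with committee monotonicity is one of the questions posed by \citet{LaSk23}. \citet{AzHu17} point out that swaps allow a sitting committee to be made fairer while part of it stays in office. This suggests a quantitative form of the question.
\begin{quote}
\emph{A committee grows from $1$ to $K$ seats and must satisfy \ejr at every size. How many members have to be unseated along the way?}
\end{quote}
We call this number the \emph{turnover}. Committee monotonicity means turnover zero, and every sequence of committees has turnover at most $K(K-1)/2$. We are not aware of any earlier $o(K^2)$ bound for \ejr on general profiles.

The usual analysis of local search gives no such bound. It allows $O(k^2\log k)$ swaps for a single size $k$~\citep{AEH+18}, and \citet{KrEl24} show that $\Omega(k^2)$ swaps can occur. If arbitrarily small improvements are accepted, the number can even be exponential~\citep{NeTe26}.

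Earlier work on limiting change either weakens the guarantee, restricts the profiles, or keeps the size fixed. Proportional rankings have turnover zero and give approximate guarantees~\citep{SLB+17}. For example, SeqPhragm\'en guarantees average satisfaction $(\ell-1)/2$~\citep{Skow21}. When voters approve parties with unlimited lists, \citet{BGP+24} give a committee monotone rule that satisfies \ejr, and a different rule that is core stable. For a fixed size, \citet{DoPe25} let candidates arrive and depart, and \citet{DFPS25} connect any two \ejr committees by swaps through committees that satisfy a $4$-approximation of \ejr.

\bigskip
\paragraph{Contributions}

We present two polynomial-time algorithms. Each returns one committee for every size, and its turnover bound holds for all $K$ simultaneously.

The first algorithm, SweepPAV, has turnover at most $12K^{3/2}$ on every profile (Theorem~\ref{thm:sweep}). All its committees satisfy \ejr and the stronger axiom \ejrp, and they give average satisfaction above $\ell-1$. Thus, on average, an added seat displaces only an $O(1/\sqrt K)$ fraction of the committee. In contrast, \pav and MaxSwapPAV can have turnover $K^2/4$, whatever their tie-breaking and starting committees (Proposition~\ref{prop:quadratic}). The main insight is that, from a well-chosen committee, $\Delta$ seats can be removed with only $O(\Delta^2)$ swaps, however large the committee is.

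The second algorithm, ShrinkPAV, has a parameter $\delta\in[0,1]$ (Theorem~\ref{thm:shrink}). For $\delta>0$ it has turnover $O(\delta^{-1}K\log K)$ on every profile, gives average satisfaction above $\ell-1-\delta$, and satisfies \ejrp up to one seat. For $\delta=0$ it has the exact guarantees of SweepPAV and turnover $O(K(\tau+\log K))$, where $\tau$ is the fractional number of candidates needed to cover the voters. For elections with party lists, both exact results give core stable apportionments for all house sizes (Corollary~\ref{cor:party}).

These are upper bounds on the total turnover. We do not show that they are optimal, and we do not decide whether \ejr can be achieved with turnover zero.

\section{Committees of All Sizes and Representation Properties}

There is a set $N$ of $n$ voters and a set $C$ of $m$ candidates. Voter $i$ approves the set $A_i\subseteq C$, and $N_c$ denotes the voters who approve $c$. For $W\subseteq C$ we write $u_i(W)=|A_i\cap W|$. We assume that no ballot is empty. This loses nothing, because deleting voters with empty ballots lowers $n$ and makes all requirements below more demanding.

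Fix a size $k\le m$ and an integer $\ell\ge1$. A group $X\subseteq N$ is \emph{$\ell$-large} if $|X|\ge \ell n/k$. It is \emph{$\ell$-cohesive} if in addition $|\bigcap_{i\in X}A_i|\ge\ell$. Its \emph{average satisfaction} with $W$ is $\frac1{|X|}\sum_{i\in X}u_i(W)$.

\begin{definition}[\ejr~\citep{ABC+17}]
A committee $W$ of size $k$ satisfies \ejr if, for every $\ell$, each $\ell$-cohesive group contains a voter $i$ with $u_i(W)\ge\ell$.
\end{definition}

\begin{definition}[\ejrp~\citep{BrPe23}]
A committee $W$ of size $k$ satisfies \ejrp if, for every $\ell$ and every $c\notin W$, each $\ell$-large group $X\subseteq N_c$ contains a voter $i$ with $u_i(W)\ge\ell$. It satisfies \ejrp \emph{up to one seat} if each such group contains a voter $i$ with $u_i(W)\ge\ell-1$.
\end{definition}

\begin{definition}[Turnover]
Let $W_1,\ldots,W_m$ be committees with $|W_k|=k$. Their \emph{turnover up to size $K$} is
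\[
T(K)=\sum_{k=1}^{K-1}|W_k\setminus W_{k+1}|.
\]
\end{definition}

One of our bounds depends on the following parameter.

\begin{definition}[Cover number]
The \emph{cover number} $\tau$ of a profile is the minimum of $\sum_{c\in C}y_c$ over all $y\in[0,1]^C$ such that $\sum_{c\in A_i}y_c\ge1$ for every $i\in N$.
\end{definition}

We have $\tau\le p$ if some set of $p$ candidates meets every ballot, and hence if there are at most $p$ distinct ballots. We also have $\tau\le p$ if every voter approves at least $m/p$ candidates.

\section{PAV-score, Stability and Sweeps}

Let $H(t)=\sum_{j=1}^t 1/j$. For a rational parameter $\delta\in[0,1]$, the \emph{score} of a set $W\subseteq C$ is
\[
P(W)=\sum_{i\in N}\ \sum_{j=1}^{u_i(W)}\frac1{j+\delta}.
\]
For $\delta=0$ this is the \pav-score. The \emph{gain} of $c\notin W$ and the \emph{marginal contribution} of $w\in W$ are
\begin{align*}
\gain(c,W)&=P(W\cup\{c\})-P(W)=\sum_{i\in N_c}\frac1{u_i(W)+1+\delta},\\
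\MC(w,W)&=P(W)-P(W\setminus\{w\})=\sum_{i\in N_w}\frac1{u_i(W)+\delta}.
\end{align*}
Neither quantity increases when other candidates join $W$.

We say that a set $W$, of any size, is \emph{$k$-stable} if $\gain(c,W)<n/k$ for all $c\notin W$. Every superset of a $k$-stable set is $k$-stable. For $\delta=0$ and $|W|=k$, this property is called bounded \pav improvement in \citep{GoYa26}. The next two lemmas are known for $\delta=0$~\citep{ABC+17,AEH+18,BrPe23}, and we prove them for general $\delta$.

\begin{lemma}\label{lem:rep}
Let $W$ be a $k$-stable committee of size $k$. Then every $\ell$-cohesive group has average satisfaction greater than $\ell-1-\delta$, and $W$ satisfies \ejrp up to one seat. If $\delta=0$, then $W$ satisfies \ejrp and \ejr.
\end{lemma}
\begin{proof}
Let $c\notin W$, and let $X\subseteq N_c$ be $\ell$-large with average satisfaction $\bar u$. By convexity of $1/x$,
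\[
\frac{|X|}{\ell}\ge\frac nk>\sum_{i\in X}\frac1{u_i(W)+1+\delta}\ge\frac{|X|}{\bar u+1+\delta}.
\]
So $\bar u>\ell-1-\delta$. As utilities are integers, some member of $X$ has utility at least $\ell-1$, and at least $\ell$ if $\delta=0$. An $\ell$-cohesive group is either of this kind or has all its common candidates in $W$. In the latter case each member has utility at least $\ell$.
\end{proof}

We will also need the quantity
\[
S(W)=\sum_{i\in N}\frac1{u_i(W)+1+\delta}\le n.
\]

\begin{lemma}\label{lem:mc}
Every set $W$ satisfies $\sum_{w\in W}\MC(w,W)\le n-\delta S(W)$. In particular, a non-empty set $W$ has a member with marginal contribution at most $n/|W|$.
\end{lemma}
\begin{proof}
A voter with utility $u\ge1$ contributes $u/(u+\delta)$ to the sum, and a voter with utility $u=0$ contributes nothing. In both cases her contribution is at most $1-\delta/(u+1+\delta)$.
\end{proof}

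A natural plan is to perform improving swaps at each size until none is left. This plan fails, because it also reacts to improvements that have no bearing on representation.

\begin{proposition}\label{prop:quadratic}
For every $K$ divisible by $4$ there is a profile, with ballots of size at most two, that has the following property. If no $W_k$ admits a swap that raises its \pav-score by at least $1$, then $T(K)\ge K^2/4$. This applies to all outputs of \pav, and to all outputs of MaxSwapPAV, which stops only when no swap raises the score by $1/(2k^3)$ or more.
\end{proposition}
\begin{proof}
Let $t=K/2$, which is even. The candidates are $x_r,y_r,z_r$ for $1\le r\le t$. There are $L=4t^2+t$ \emph{light} voters. For each $r$, one of them approves $\{x_r\}$. For each $r$ and $s$, four of them approve $\{z_s,x_r\}$ if $s$ is odd, and $\{z_s,y_r\}$ if $s$ is even. Put $B=L+1$ and $M=2(t+1)B$. The remaining voters are \emph{heavy}. For each $r$, there are $M$ who approve $\{x_r,y_r\}$ and $M-rB$ who approve $\{z_r\}$.

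To the heavy voters, the first member of a pair $\{x_r,y_r\}$ is worth $M$, candidate $z_r$ is worth $M-rB$, and the second member of a pair is worth $M-(t+1)B$. Consider a committee of size $t+j$ with $0\le j\le t$.
\begin{itemize}
\item If it misses some pair entirely, then it contains some $z_r$ or both members of another pair. Swap one such candidate for a member of the missing pair.
\item Otherwise, if it contains both members of a pair, then it misses some $z_r$. Swap one member of that pair for $z_r$.
\item Otherwise, if it contains $z_s$ but not $z_r$ for some $r<s$, swap these two.
\end{itemize}
Each of these swaps gains at least $B$ from the heavy voters and loses at most $L$ from the light voters, so it raises the score by at least $1$.

Hence $W_{t+j}$ consists of $z_1,\ldots,z_j$ and one member of each pair. In such a committee, choosing $x_r$ instead of $y_r$ changes the score by
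\[
1-2\lceil j/2\rceil+2\lfloor j/2\rfloor=(-1)^j.
\]
So $W_{t+j}$ contains all the $x_r$ when $j$ is even, and all the $y_r$ when $j$ is odd. Each of the $t$ steps from size $t$ to size $2t$ therefore unseats $t$ members.
\end{proof}

Both of our algorithms insert a candidate only when stability demands it. They are built from the procedure Sweep (Algorithm~\ref{alg:sweep}), which goes through the sizes in \emph{decreasing} order.

\begin{algorithm}[h!]
\caption{Sweep$(X,a,b)$}
\label{alg:sweep}
\begin{algorithmic}
\REQUIRE Sizes $1\le a\le b\le m$ and a set $X\subseteq C$ with $|X|\le b$.
\ENSURE Sets $V_a,\ldots,V_b$.
\end{algorithmic}
\begin{algorithmic}[1]
\STATE $W\longleftarrow X$
\FOR{$k=b,b-1,\ldots,a$}
\STATE If $|W|>k$, remove a member with smallest marginal contribution.\label{line:entry}
\WHILE{$W$ is not $k$-stable}
\STATE Insert a non-member with largest gain.
\STATE If $|W|>k$, remove a member with smallest marginal contribution.
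\ENDWHILE
\STATE $V_k\longleftarrow W$
\ENDFOR
\RETURN $V_a,\ldots,V_b$
\end{algorithmic}
\end{algorithm}

We call the iteration of the outer loop with index $k$ \emph{stage $k$}.

\begin{lemma}\label{lem:basic}
In stage $k$, each removal lowers the score by at most $n/(k+1)$, and each pass through the while loop raises the score by at least $n/(k(k+1))$. The stage ends after at most $k(k+1)H(k)$ insertions, with a $k$-stable set $V_k$ of size at most $k$. For $k<b$, the number of insertions in stage $k$ is at least $|V_k\setminus V_{k+1}|$.
\end{lemma}
\begin{proof}
By induction, $|W|\le k+1$ at the start of stage $k$, and $|W|\le k$ whenever the while condition is tested. So each removal is made from a set of size exactly $k+1$, and Lemma~\ref{lem:mc} bounds its cost. Each insertion gains at least $n/k$, and $n/k-n/(k+1)=n/(k(k+1))$. A set of size at most $k$ has score between $0$ and $nH(k)$, which bounds the number of passes. Finally, stage $k<b$ starts from $V_{k+1}$, so it inserts every member of $V_k\setminus V_{k+1}$.
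\end{proof}

It therefore suffices to find sweeps with few insertions.

\section{SweepPAV}

Throughout this section $\delta=0$. Fix sizes $a\le b\le\min\{2a,m\}$ and put
\[
\Delta=b-a,\qquad \gamma=\frac{n}{b(b+1)},\qquad
\Psi(W)=P(W)-\frac{n}{b+1}\,|W|.
\]
The function $\Psi$ charges a price for every occupied seat. The price is chosen so that giving up a seat costs almost nothing, while every insertion still yields a definite profit.

\begin{lemma}\label{lem:window}
If Sweep$(X,a,b)$ makes $I$ insertions, then
\[
\Psi(V_a)-\Psi(X)\ge\gamma\,\bigl(I-\Delta(\Delta+1)\bigr).
\]
\end{lemma}
\begin{proof}
Consider a pass through the while loop in stage $k$. If it includes a removal, the size is unchanged, so $\Psi$ rises by at least $n/(k(k+1))\ge\gamma$. If it does not, $\Psi$ rises by at least $n/k-n/(b+1)\ge\gamma$.

The only other changes are the removals in line~\ref{line:entry}. There is none in stage $b$. In stage $k<b$ there is at most one, and it lowers $\Psi$ by at most
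\[
\frac n{k+1}-\frac n{b+1}=\gamma\,(b-k)\,\frac{b}{k+1}\le2\gamma\,(b-k).
\]
Summed over $k=a,\ldots,b-1$, these losses are at most $\gamma\Delta(\Delta+1)$.
\end{proof}

If $X$ maximizes $\Psi$ among the sets of size at most $b$, Lemma~\ref{lem:window} gives $I\le\Delta(\Delta+1)$. We do not have to find a maximizer, because a sweep with many insertions ends at a better starting point than the one it was given. So we repeat the sweep until it is short. Algorithm~\ref{alg:sweeppav} does this on consecutive windows of length about $\sqrt a$.

\begin{algorithm}[h!]
\caption{SweepPAV}
\label{alg:sweeppav}
\begin{algorithmic}
\REQUIRE A profile $(A_1,\ldots,A_n)$ over $C$.
\ENSURE Committees $W_1,\ldots,W_m$.
\end{algorithmic}
\begin{algorithmic}[1]
\STATE $a\longleftarrow1$
\WHILE{$a\le m$}
\STATE $b\longleftarrow\min\{m,\,a+\lfloor\sqrt a\rfloor\}$
\STATE $\Delta\longleftarrow b-a$;\quad $X\longleftarrow\emptyset$\label{line:first}
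\REPEAT
\STATE $(V_a,\ldots,V_b)\longleftarrow\text{Sweep}(X,a,b)$;\quad $X\longleftarrow V_a$
\UNTIL{this sweep made at most $2\Delta(\Delta+1)$ insertions}
\STATE Choose $W_b\supseteq V_b$ of size $b$.
\STATE For $k=b-1,\ldots,a$, choose $W_k$ of size $k$ with $V_k\subseteq W_k\subseteq V_k\cup W_{k+1}$.\label{line:last}
\STATE $a\longleftarrow b+1$
\ENDWHILE
\RETURN $W_1,\ldots,W_m$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:window}
For any $a\le b\le\min\{2a,m\}$, lines \ref{line:first}--\ref{line:last} of Algorithm~\ref{alg:sweeppav} use $O(nmb^2H(b))$ arithmetic operations. They produce committees $W_a,\ldots,W_b$ such that each $W_k$ has size $k$ and is $k$-stable, and
\[
\sum_{k=a}^{b-1}|W_k\setminus W_{k+1}|\le2\Delta(\Delta+1).
\]
\end{proposition}
\begin{proof}
Call a sweep \emph{long} if it makes $I>2\Delta(\Delta+1)$ insertions. By Lemma~\ref{lem:window}, it raises $\Psi(X)$ by more than $\gamma I/2$. Initially $\Psi(X)=0$, and always $\Psi(X)\le nH(b)$. So the long sweeps make at most
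\[
2nH(b)/\gamma=2b(b+1)H(b)
\]
insertions altogether. Each of them makes at least one, so the repeat loop ends.

A long sweep has at least as many insertions as stages, and the last sweep has $O(b^2)$ insertions and stages. All gains and marginal contributions of a set can be computed with $O(nm)$ operations. This gives the running time.

The sets $W_k$ can be chosen as required because $|V_k|\le k<|W_{k+1}|$. Each is $k$-stable because it contains $V_k$. Moreover,
\[
W_k\setminus W_{k+1}\subseteq V_k\setminus W_{k+1}\subseteq V_k\setminus V_{k+1}.
\]
By Lemma~\ref{lem:basic}, the sum in the statement is at most the number of insertions in the last sweep.
\end{proof}

For example, if $\Delta=o(\sqrt a)$, then all the committees in the window have $a-o(a)$ members in common.

\begin{theorem}\label{thm:sweep}
SweepPAV runs in polynomial time. On every profile, each committee $W_k$ that it returns satisfies \ejrp and \ejr and gives every $\ell$-cohesive group average satisfaction greater than $\ell-1$. Moreover, $T(K)\le12K^{3/2}$ for all $K\le m$.
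\end{theorem}
\begin{proof}
Every window has $b\le2a$, so Proposition~\ref{prop:window} applies, and Lemma~\ref{lem:rep} gives the representation guarantees. There are at most $m$ windows. All gains and marginal contributions are multiples of $1/m!$ that do not exceed $n$, so they have polynomial bit length. Thus the running time is polynomial.

Within a window $[a,b]$ at most $2\Delta(\Delta+1)\le4a$ members are unseated. The step from $W_b$ to $W_{b+1}$ unseats at most $b\le2a$ more. So the window accounts for turnover at most $6a$.

Only windows with $a\le K$ contribute to $T(K)$. The last of them contributes at most $6K$. Each of the others lies within $\{1,\ldots,K\}$ and contains more than $\sqrt a$ sizes, so it contributes at most $6\sqrt a\le6\sqrt K$ per size. Hence $T(K)\le6K^{3/2}+6K\le12K^{3/2}$.
\end{proof}

\section{ShrinkPAV}

We now allow any $\delta\in[0,1]$ and use a single sweep.
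\begin{quote}
ShrinkPAV$(\delta)$: Run Sweep$(C,1,m)$ with parameter $\delta$, and return $W_k=V_k$ for $k=1,\ldots,m$.
\end{quote}
The sweep starts with all $m$ candidates. So every stage $k<m$ begins with a removal, every pass through the while loop is a swap, and $|V_k|=k$. With $\delta=0$ and the swaps left out, this would be Thiele's elimination method, also known as reverse sequential \pav~\citep{LaSk23}.

To compare committees of different sizes, we use the \emph{normalized score}
\[
G(W)=P(W)-nH(|W|).
\]
It satisfies $-n|W|\le G(W)\le0$. The removal that opens stage $k$ costs at most $n/(k+1)=nH(k+1)-nH(k)$, so it does not lower $G$. Each swap raises $G$.

So far we have not used that Sweep inserts a candidate of \emph{largest} gain. The next lemma does. It shows that a swap can be of little benefit only if no committee of between half and the full current size has a much larger normalized score. The proof linearizes a logarithmic objective, as in the analysis of the Frank--Wolfe method~\citep{FrWo56} and of local search for smoothed Nash welfare~\citep{FMS18}.

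\begin{lemma}\label{lem:steep}
Suppose that a swap in stage $k$ starts from the committee $W$ and raises the score by $\theta$. Then the following hold.
\begin{enumerate}
\item[(i)] $\delta S(W)\le k\theta$.
\item[(ii)] $S(W)\le 2k\theta+\tau n/k$.
\item[(iii)] $G(Y)-G(W)\le4k\theta+5S(W)$ for every $Y\subseteq C$ with $k/2\le|Y|\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c$ be the inserted candidate and let $g=\gain(c,W)\ge n/k$. Let $\mu$ be the smallest marginal contribution in $W\cup\{c\}$. Then $\theta=g-\mu$ and $\mu\le n/k$. Write $S=S(W)$.

Every $d\in W$ has $\MC(d,W)\ge\MC(d,W\cup\{c\})\ge\mu$. By Lemma~\ref{lem:mc} and $n\le kg$,
\begin{equation}\label{eq:excess}
0\le\sum_{d\in W}\bigl(\MC(d,W)-\mu\bigr)\le n-\delta S-k\mu\le k\theta-\delta S.
\end{equation}
This proves (i).

For each voter put $x_i=u_i(W)+1+\delta$, and for each $d\in C$ put $\pi_d=\sum_{i\in N_d}1/x_i$. If $d\in W$, then $\pi_d\le\MC(d,W)$. If $d\notin W$, then $\pi_d=\gain(d,W)\le g=\mu+\theta$ by the choice of $c$. The summands in \eqref{eq:excess} are non-negative, so every $y\in[0,1]^C$ with $s=\sum_dy_d\le k$ satisfies
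\begin{equation}\label{eq:price}
\sum_{d\in C}y_d\pi_d\le s\mu+s\theta+\sum_{d\in W}\bigl(\MC(d,W)-\mu\bigr)\le\frac{sn}{k}+2k\theta.
\end{equation}

If $\tau>k$, then (ii) follows from $S\le n$. Otherwise let $y$ attain the cover number. Then
\[
S\le\sum_{i\in N}\frac1{x_i}\sum_{d\in A_i}y_d=\sum_{d\in C}y_d\pi_d,
\]
and (ii) follows from \eqref{eq:price}.

For (iii), define $e(t)=\sum_{j=1}^t\frac1{j+\delta}-\ln(t+1+\delta)$ for integers $t\ge0$. With $z=t+1+\delta$ we have
\[
0\le e(t+1)-e(t)=\frac1z-\ln\Bigl(1+\frac1z\Bigr)\le\frac1z-\frac1{z+1}.
\]
Hence $e(t')-e(t)\le1/(t+1+\delta)$ for all $t,t'\ge0$. Put $x_i'=u_i(Y)+1+\delta$ and $\rho=|Y|/k\in[\frac12,1]$. Summing this bound over the voters, and using $\ln r\le\ln\rho+r/\rho-1$ for $r>0$, we get
\[
P(Y)-P(W)\le S+\sum_{i\in N}\ln\frac{x_i'}{x_i}
\le S+n\ln\rho-n+\frac1\rho\sum_{i\in N}\frac{x_i'}{x_i}.
\]
Applying \eqref{eq:price} to the indicator vector of $Y$ gives
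\[
\sum_{i\in N}\frac{x_i'}{x_i}=\sum_{d\in Y}\pi_d+(1+\delta)S\le\rho n+2k\theta+2S.
\]
Since $1/\rho\le2$, it follows that $P(Y)-P(W)\le n\ln\rho+4k\theta+5S$. Finally, $H(k)-H(|Y|)\le\ln(k/|Y|)=-\ln\rho$, which yields (iii).
\end{proof}

The term $S(W)$ in (iii) is the error made by treating seats as divisible. Part (i) pays for it with the shift $\delta$, and part (ii) bounds it through the cover number.

\begin{theorem}\label{thm:shrink}
For every rational $\delta\in[0,1]$, ShrinkPAV$(\delta)$ runs in polynomial time. On every profile and for all $2\le K\le m$, the following hold, with absolute implied constants.
\begin{enumerate}
\item[(a)] If $\delta>0$, each $W_k$ satisfies \ejrp up to one seat and gives every $\ell$-cohesive group average satisfaction greater than $\ell-1-\delta$. Moreover, $T(K)=O(\delta^{-1}K\log K)$.
\item[(b)] If $\delta=0$, each $W_k$ satisfies \ejrp and \ejr and gives every $\ell$-cohesive group average satisfaction greater than $\ell-1$. Moreover, $T(K)=O(K(\tau+\log K))$.
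\end{enumerate}
\end{theorem}
\begin{proof}
The running time follows from Lemma~\ref{lem:basic}, and the representation guarantees follow from Lemma~\ref{lem:rep}. By Lemma~\ref{lem:basic}, $T(K)$ is at most the number of swaps in stages $1,\ldots,K-1$.

Let $a<K$ be a power of two. Number the swaps in the stages $k$ with $a\le k<2a$ as $1,\ldots,J$, in the order in which they are made. Let swap $j$ start from the committee $W^j$ and raise the score by $\theta_j$. Put
\[
D_j=G(V_a)-G(W^j)\quad(1\le j\le J),\qquad D_{J+1}=0.
\]
The removals between stages do not lower $G$, so $D_{j+1}\le D_j-\theta_j$ for all $j\le J$. Together with Lemma~\ref{lem:basic} and the range of $G$, this gives
\begin{equation}\label{eq:range}
\frac n{4a^2}\le\theta_j\le D_j\le2an.
\end{equation}
In all these stages $k/2\le|V_a|\le k$, so Lemma~\ref{lem:steep}(iii) applies with $Y=V_a$.

(a) By parts (i) and (iii) of Lemma~\ref{lem:steep},
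\[
D_j\le(4+5/\delta)\,2a\,\theta_j\le18a\,\theta_j/\delta.
\]
So $D_{j+1}\le(1-\frac{\delta}{18a})D_j$. By \eqref{eq:range},
\[
J\le1+\frac{18a}{\delta}\ln(8a^3).
\]

(b) By parts (ii) and (iii) of Lemma~\ref{lem:steep}, $D_j\le28a\,\theta_j+5\tau n/a$. As long as $D_j\ge10\tau n/a$, this gives $D_{j+1}\le(1-\frac1{56a})D_j$. By \eqref{eq:range}, that happens for at most $1+56a\ln(8a^3)$ swaps. Afterwards $D_j<10\tau n/a$, and each swap lowers $D_j$ by at least $n/(4a^2)$, so at most $40\tau a$ swaps remain. Thus
\[
J\le1+56a\ln(8a^3)+40\tau a.
\]

The powers of two below $K$ sum to less than $2K$. Summing the bounds on $J$ over them proves both parts.
\end{proof}

Our exact results have a stronger consequence in \emph{approval-based apportionment}~\citep{BGP+24}. There, voters approve some of $p$ parties, a party may receive any number of seats, and a voter's utility is the number of seats held by parties she approves. An apportionment of $k$ seats is \emph{core stable} if no non-empty group $X$ can make all its members strictly better off with an apportionment of at most $|X|k/n$ seats.

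\begin{corollary}\label{cor:party}
Given $p$ parties and a maximum house size $K\ge2$, one can compute core stable apportionments for all house sizes $1,\ldots,K$ in time polynomial in $n$, $p$ and $K$, such that the total number of seats that parties lose as the house grows is
\[
O\bigl(K\cdot\min\{\sqrt K,\ p+\log K\}\bigr).
\]
\end{corollary}
\begin{proof}
Replace each party by $K+1$ identical candidates. Then $\tau\le p$. Run SweepPAV and ShrinkPAV$(0)$, and keep the sequence with the smaller value of $T(K)$. The number of seats lost by parties is at most $T(K)$.

That $k$-stability implies core stability is the argument of \citet{BGP+24}. Let $k\le K$, and suppose that every member of a non-empty group $X$ strictly prefers the set $Y$ to $W_k$. Each candidate has a copy outside $W_k$, so
\[
|X|\le\sum_{i\in N}\frac{u_i(Y)}{u_i(W_k)+1}=\sum_{d\in Y}\sum_{i\in N_d}\frac1{u_i(W_k)+1}<|Y|\,\frac nk.
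\]
Thus $X$ is too small to claim $|Y|$ seats.
\end{proof}

\section{Discussion}

We have shown that a committee can be enlarged seat by seat, with exact \ejr and the optimal guarantee on average satisfaction at every size, while an average step replaces a vanishing fraction of its members. Table~\ref{table:rules} compares the resulting rules with one rule from each of the two traditions described in the introduction.

\begin{table}[h!]
\centering
\small
\begin{tabular}{lccc}
\toprule
Rule & \ejr & Average satisfaction & Turnover $T(K)$\\
\midrule
SweepPAV (this paper) & yes & $\ell-1$ & $O(K^{3/2})$\\
ShrinkPAV$(0)$ (this paper) & yes & $\ell-1$ & $O(K(\tau+\log K))$\\
ShrinkPAV$(\delta)$ (this paper) & up to one & $\ell-1-\delta$ & $O(\delta^{-1}K\log K)$\\
MaxSwapPAV~\citep{AzHu17} & yes & $\ell-1$ & $\Theta(K^2)$\\
SeqPhragm\'en~\citep{BFJL17,Skow21} & no & $(\ell-1)/2$ & $0$\\
\bottomrule
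\end{tabular}
\caption{Guarantees for $\ell$-cohesive groups and worst-case turnover of polynomial-time rules. Here $0<\delta\le1$, and $\tau$ is the cover number.}
\label{table:rules}
\end{table}

Both algorithms plan from larger sizes towards smaller ones, and they choose all the committees themselves. We make no claim about enlarging an arbitrary given \ejr committee. On the other hand, once ties are fixed, each $W_k$ depends only on the profile and on $k$. The same sequence therefore serves a body whose size goes both up and down.

The main question we leave is whether exact \ejr admits near-linear turnover on all profiles. By Theorem~\ref{thm:shrink}, an obstruction would need a large cover number, and it would disappear once a fixed positive amount of average satisfaction is given up. It is also unclear whether the turnover can be spread evenly over the steps, since SweepPAV may replace the whole committee at the $O(\sqrt K)$ boundaries between its windows.

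\end{document}
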